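# The Guaranteed Gain of Local Smoothing for Periodic Images

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines how much local bandwidth matrices gain over the best global bandwidth matrix in the least favourable case. The setting is bivariate kernel regression with a nonnegative rotation invariant kernel, equidistant design and constant noise variance. The image is twice continuously differentiable and periodic, for example constant near its frame.

The asymptotic MISE of the optimal local matrices is at most $\gamma_0\approx 0.899$ times that of the best global matrix. The constant is sharp and is given by an ordinary differential equation. If the usual closed formula for the local matrix is also applied at saddle points, the sharp factor becomes $\gamma_{2/3}\approx 1.084$, so that local smoothing can lose. For known variance, a plug-in selector realizes the gain asymptotically at every periodic $C^3$ image which is not a ridge function.

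Key words: 2-d kernel regression, local bandwidth matrices, saddle points, Hessian determinant, laminates

## 1 Introduction

A bivariate kernel estimator has up to three bandwidth parameters, the two axes of an ellipse and its angle. They can be chosen globally, as in Herrmann et al. (1995), or locally, as in Friederichs (2002). The latter paper observes that local parameters reduce the mean integrated squared error (MISE) for some inhomogeneous images. It also computes the optimal local error with three parameters, which depends on the image only through the determinant of the Hessian. Here it is asked whether there is a gain for *all* images, and how large it is in the worst case.

Local and global bandwidths were compared in one dimension by Müller and Stadtmüller (1987). Wand and Jones (1993) compared parametrizations of a global matrix. Terrell and Scott (1992) studied local matrices and noted that the leading bias can be cancelled at saddle points. The only bound for the ratio of local to global error which seems to be known for all images is the trivial bound 1. It is sharp in one dimension, and also in the plane for one or two parameters.

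For three parameters and periodic $C^2$ images the bound is not sharp. The Hessian determinant has mean zero, so caps and cups must be accompanied by saddle points, where smoothing is cheap. This identity alone gives no gain, since the negative determinant might sit on a tiny set. A finer restriction on Hessians is needed.

That restriction is an inequality conjectured by Šverák for an integrand of Burkholder, see Conjecture 1 in Baernstein and Montgomery-Smith (1999). This circle of problems was resolved recently, see Guerra (2026) for symmetric matrices and Agazzi et al. (2026). No novelty is claimed for the inequality, but a short proof of the required form is included. Its superposition over scales appears in Baernstein and Montgomery-Smith (1999) and, for an $L^p$ problem, in arXiv:2612.35448. The extremal images come from staircase laminates, introduced by Faraco (2003) and used for Hessians by Boros et al. (2013). The new results are the guaranteed gain, its sharp constant and its attainment from the data.

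Section 2 contains the sharp comparison. A bandwidth selector is described in Section 3 and analysed in Section 4.

## 2 Theory of Local and Global Bandwidth Matrices

### 2.1 Definitions and Assumptions

The square $A=[0,1]^2$ is divided into $n$ congruent square pixels $A_k$ with centres $x_k$. The data are
$$Z_k=r(x_k)+\epsilon_k ,$$
with independent errors of mean $0$ and variance $\sigma^2>0$. The image $r\in C^2(\mathbb R^2)$ is $\mathbb Z^2$-periodic and has Hessian $H$. This covers all $C^2$ images which are constant near the boundary of $A$. Pixels and data are continued periodically.

The kernel $K$ is a Lipschitz continuous, rotation invariant probability density supported in the unit disc. Put $M=\int K^2$ and $\mu=\int v_1^2K(v)\,dv$. For $B$ in the set $P$ of symmetric positive definite matrices, the Gasser-Müller estimator is
$$\hat r(x;B)=\sum_k Z_k\int_{A_k}K_B(x-v)\,dv,\qquad K_B(v)=\frac{K(B^{-1}v)}{\det B}.$$
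Its mean squared error is denoted by $MSE(x;B)$, and the integral of this over $A$ by $MISE(B)$. The leading term (Friederichs, 2002, Proposition 2.3) is
$$AMSE(x;B)=\frac{\mu^2}{4}\big(\operatorname{tr}B^2H(x)\big)^2+\frac{M\sigma^2}{n\det B}.$$

For $0\le\kappa<1$ put
$$D_\kappa(H)=(\det H)_+^{1/3}+\kappa(\det H)_-^{1/3},\qquad L_\kappa(r)=\int_A D_\kappa(H),$$
$$G(r)=\inf_{S\in P,\ \det S=1}\Big(\int_A\big(\tfrac12\operatorname{tr}SH\big)^2\Big)^{1/3},\qquad c_n=3\Big(\frac{\mu M\sigma^2}{2n}\Big)^{2/3}.$$

### 2.2 Optimal Bandwidth Parameters

Let $H(x)$ have eigenvalues $\lambda_1,\lambda_2\neq0$. The *closed formula* takes for $B$ the matrix with the same eigenvectors and with eigenvalues $b_i$ given by
$$b_i^2=\Big(\frac{M\sigma^2}{2n\mu^2}\Big)^{1/3}\frac{|\det H|^{1/6}}{|\lambda_i|}.$$
It is optimal for $\det H>0$ (Friederichs, 2002, Proposition 2.8). Because of the absolute values it can also be evaluated at saddle points. Where $\det H=0$, its $AMSE$ is given the limiting value $0$. The following proposition collects standard calculations.

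**Proposition 2.1** *The integral of $AMSE$ over $A$*

*a) has infimum $c_nG(r)$ over global matrices,*

*b) has infimum $c_nL_0(r)$ over local matrices,*

*c) equals $c_nL_{2/3}(r)$ for the closed formula.*

**Proof:** Write $B^2=h^2S$ with $\det S=1$, and let $\tau=\frac12\operatorname{tr}SH$. Then $AMSE=\mu^2\tau^2h^4+M\sigma^2/(nh^2)$, with infimum $c_n|\tau|^{2/3}$ over $h$. Integrating before minimizing gives a). The infimum of $|\tau|$ over $S$ is $(\det H)_+^{1/2}$, which gives b). For the closed formula the variance term is $\frac23c_n|\det H|^{1/3}$. The squared bias is half of this if $\det H>0$, and zero if $\det H<0$. ■

### 2.3 The Sharp Comparison

**Definition 2.2** *For $0\le\kappa<1$ let $q_0\in[\frac15,1)$ solve $\kappa(5-q)q^{2/3}=5q-1$. Let $y$ solve*
$$\frac{dy}{dq}=\frac{2y(1+q)}{q\,(8y-3+3q)},\qquad y(q_0)=\frac{5-q_0}{8}, \tag{1}$$
*on $[q_0,1]$, and put $\gamma_\kappa=y(1)^{-1/3}$.*

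The number $q_0$ is unique, because $(5q-1)q^{-2/3}/(5-q)$ increases from $0$ to $1$ on $[\frac15,1]$. The denominator in (1) starts positive and increases along the solution. Hence $y$ exists on the whole interval and is strictly increasing.

**Theorem 2.3** *Let $0\le\kappa<1$.*

*a) Every periodic $r\in C^2$ satisfies $L_\kappa(r)\le\gamma_\kappa\,G(r)$.*

*b) The constant cannot be lowered, even for $C^\infty$ images which vanish near the boundary of $A$.*

*c) $\gamma_0<10/11$ and $\gamma_{2/3}>1.04$.*

Numerical integration of (1) gives $\gamma_0\approx0.899$ and $\gamma_{2/3}\approx1.084$. These decimals are not used in the proofs. Since the errors are proportional to $n^{-2/3}$, the best global matrix needs at least $\gamma_0^{-3/2}\approx1.17$ times as many pixels as the optimal local matrices.

Two lemmas precede the proof. A symmetric matrix $H$ is described by its spectral norm $a=\|H\|$ and by $b=\det H/a$, with $b=0$ for $H=0$. Then
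$$|b|\le a,\qquad ab=\det H,\qquad a+b=|\operatorname{tr}H|.$$

**Lemma 2.4** *Let $r\in C^2(\mathbb R^2)$ be periodic with respect to some lattice, and let $\langle\cdot\rangle$ denote the mean over a period. Then the Hessian of $r$ satisfies*
$$\langle ab\rangle=0\qquad\text{and}\qquad\big\langle (a-t)_+(b+t)\big\rangle\ge0\quad\text{for all }t>0 .$$

**Proof:** The identity follows from Parseval's formula. For the inequality, scaling allows $t=1$. It suffices to prove $\int(a-1)_+(b+1)\ge0$ for the Hessian of a compactly supported $u\in C^2$. Indeed, $r$ can be cut off between the circles of radii $R$ and $R+1$, and the annulus contributes only $O(R)$.

Identify $\mathbb R^2$ with $\mathbb C$. Three classical facts are used (Astala et al., 2009, Chapters 4 and 5).

- The Beurling transform $T$ is an isometry of $L^2(\mathbb C)$, and $T\bar\partial f=\partial f$ for $f\in C^1_c$.
- If $\zeta$ is bounded with compact support, its Cauchy transform $g$ is continuous, lies in $W^{1,2}_{loc}$ and is $O(1/|x|)$ at infinity. It satisfies $\bar\partial g=\zeta$ and $\partial g=T\zeta$.
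- Let $h\in W^{1,2}_{loc}$ be continuous with $|\bar\partial h|\le\lambda|\partial h|$ a.e. for some $\lambda<1$. If $h$ is holomorphic near infinity and $h(x)=x+O(1/|x|)$, then $h$ is a homeomorphism.

The use of injectivity to confine a gradient is in the spirit of Faraco and Székelyhidi (2008).

Let $f=2\partial u$, $z=\bar\partial f$ and $w=\partial f=Tz$. Then $z$ is real, $a=|z|+|w|$ and $b=|z|-|w|$. Therefore
$$(a-1)(b+1)=|z|^2-(|w|-1)^2.$$
Put $\rho=\min\{|z|,(1-|w|)_+\}$ and
$$\varphi(x,\omega)=\operatorname{sgn}z(x)\,\big(\rho(x)-|\omega-w(x)|\big)_+,\qquad\omega\in\mathbb C .$$
This function is 1-Lipschitz in $\omega$ and vanishes for $x$ outside the support of $u$. Moreover $|\varphi(x,\omega)|\le(1-|\omega|)_+$.

For $|\omega|\le1$ and $d=|w-\omega|$,
$$|z-\varphi|^2-d^2\le(a-1)_+(b+1). \tag{2}$$
To check this, note that $|z-\varphi|=|z|-\rho+\min(\rho,d)$. There are three cases.

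- If $a\le1$, then $\rho=|z|$, and the left side is at most $0$.
- If $a>1$ and $|w|\ge1$, then $\rho=0$ and $d\ge|w|-1$.
- Otherwise $\rho=1-|w|<|z|$. The left side is largest at $d=\rho$, where it equals $|z|^2-\rho^2$.

Fix $0<\lambda<1$. The contraction principle gives $\zeta\in L^2$ with $\zeta=\lambda\varphi(\cdot,T\zeta)$. It is bounded by $1$ and supported in the support of $u$. Let $g$ be its Cauchy transform and $\omega=T\zeta$. For every complex $c$ with $|c|\ge1$,
$$|\zeta|\le\lambda(1-|\omega|)_+\le\lambda|c-\omega| .$$
By the third fact, $x-g(x)/c$ is injective. Thus no difference quotient of $g$ has modulus $\ge1$. So $g$ is 1-Lipschitz, and $|\omega|\le1$ a.e.

Since $w-\omega=T(z-\zeta)$, inequality (2) now gives
$$0=\int\big(|z-\zeta|^2-|w-\omega|^2\big)\le\int(a-1)_+(b+1)+O(1-\lambda).$$
Let $\lambda\to1$. ■

The Lagrange function of the extremal problem is
$$F=3D_\kappa(H)-\big(\tfrac12\operatorname{tr}H\big)^2=3(ab)_+^{1/3}+3\kappa(ab)_-^{1/3}-\tfrac14(a+b)^2 .$$
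The second lemma constructs a majorant of $F$ whose mean is controlled by Lemma 2.4.

**Lemma 2.5** *There are numbers $0<\alpha<\beta$, a function $p$ on $[\alpha,\beta]$ and a concave $C^1$ function $m$ on $[0,\infty)$ with the following properties.*

*a) $0<p(a)\le a$ and $p(\alpha)=\alpha$. The function $m$ is smooth on $[\alpha,\beta]$ and affine on either side, and $m(0)=0$.*

*b) With $V(a)=2\gamma_\kappa^{3/2}-2\int_0^am$,*
$$W(a,b):=V(a)+(a+b)\,m(a)\ \ge\ F(a,b)\qquad\text{for }|b|\le a .$$

*c) Equality holds at $(\beta,-\beta)$ and at all points $(a,p(a))$.*

**Proof:** *Construction.* The function $a(q)=y^{-3/4}q^{-1/2}$ has negative derivative on $[q_0,1]$. Put $\alpha=a(1)$ and $\beta=a(q_0)$. On $[\alpha,\beta]$ regard $q$ and $y$ as decreasing functions of $a$, and let a prime denote $d/da$. Put $p=qa$. Then
$$(ap)^{-2/3}=y,\qquad a^{-4/3}=yq^{2/3}.$$
At $(a,p)$ the partial derivatives of $F$ satisfy $F_a+F_b=(a+p)(y-1)$. Define
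$$m=F_b(a,p)=a\Big(y-\frac{1+q}2\Big),\qquad U=F(a,p)-(a+p)m=a^2\Big((2q-1)y+\frac{(1+q)^2}4\Big). \tag{3}$$
The differential equation (1) can be written as
$$\frac{dy}{dq}-\frac12=-\frac{1-q}2\,\frac{d\log a}{dq}.$$
Differentiation of (3) therefore yields
$$m'=y-1,\qquad U'=F_a-m-(a+p)m'=-2m. \tag{4}$$
In particular $m$ is concave. Continue $m$ by its tangents at $\alpha$ and $\beta$. Since $m(\alpha)=\alpha m'(\alpha)$, this gives $m(0)=0$.

Further, $\alpha^2y(1)=\gamma_\kappa^{3/2}$, so $U(\alpha)=\alpha^2(y(1)+1)=V(\alpha)$. By (4), $U=V$ on $[\alpha,\beta]$. By (3) and (4), $W-F$ and its gradient vanish at every point $(a,p(a))$.

*The case $b\ge0$.* For $\alpha\le a\le\beta$, the function $W(a,\cdot)$ is a tangent of the concave function $F(a,\cdot)$, so $W\ge F$.

For $a\le\alpha$ one has $W=2y(1)^{-1/2}+(y(1)-1)ab$. Two applications of the inequality between arithmetic and geometric means give
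$$W-F\ge2y(1)^{-1/2}+y(1)ab-3(ab)^{1/3}\ge0 .$$

For $a\ge\beta$, $W$ coincides with a polynomial $\tilde W$ which is $(y(q_0)-1)ab$ plus an affine function. As $0<y(q_0)<1$, the form $\frac14(a+b)^2+(y(q_0)-1)ab$ is positive semidefinite. Hence $\tilde W-F$ is convex on the positive quadrant. It vanishes together with its gradient at $(\beta,p(\beta))$, so it is nonnegative.

*The case $b\le0$.* Let $a>0$ and put
$$s=a+b,\qquad e(a)=m(a)+\kappa a^{-1/3},\qquad E(a)=V(a)-3\kappa a^{2/3}.$$
Then $E'=-2e$. Concavity gives $(a(a-s))^{1/3}\le a^{2/3}-\frac13a^{-1/3}s$, so
$$W-F\ge E+es+\tfrac14s^2, \tag{5}$$
with equality for $s=0$. On $[\alpha,\beta]$,
$$\frac ea=y(1+\kappa q^{2/3})-\frac{1+q}2,\qquad \frac E{a^2}=(2q-1)y+\frac{(1+q)^2}4-3\kappa yq^{2/3}.$$
At $q=q_0$ one has $y=(5-q)/8$ and $\kappa yq^{2/3}=(5q-1)/8$. Substitution gives $e(\beta)=E(\beta)=0$, which completes c).

Next, $e\ge0$ on $(0,\beta]$. To see this, consider $\psi(q)=y(1+\kappa q^{2/3})/(1+q)$, for which $\psi(q_0)=\frac12$. Wherever $\psi\le\frac12$, one has $y\le(1+q)/2$, and (1) gives
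$$\frac{d\log y}{dq}\ge\frac{2(1+q)}{q(1+7q)}\ge\frac1{1+q}.$$
So $\psi$ has nonnegative derivative there and cannot fall below $\frac12$. This settles $[\alpha,\beta]$. On $(0,\alpha]$ the quotient $e/a=m'(0)+\kappa a^{-4/3}$ is at least its value at $\alpha$. Consequently $e\ge0$ and $E\ge0$ on $(0,\beta]$, and the right side of (5) is nonnegative.

For $a>\beta$, the derivative $e'=y(q_0)-1-\frac\kappa3a^{-4/3}$ lies in $[-1,0]$, because $\beta^{-4/3}\le y(q_0)$. Hence $e\le0$ and $(E-e^2)'=-2e(1+e')\ge0$. So $E\ge e^2$, and the right side of (5) is at least $(e+s/2)^2$. ■

**Proof of Theorem 2.3:** a) The majorant has the representation
$$W(a,b)=2\gamma_\kappa^{3/2}+m'(0)\,ab+\int_\alpha^\beta m''(t)\,(a-t)_+(b+t)\,dt .$$
Indeed, both sides are affine in $b$ with slope $m(a)$, and both equal $V(a)$ at $b=-a$. Since $m''\le0$, the two lemmas give
$$\langle F\rangle\le\langle W\rangle\le2\gamma_\kappa^{3/2}$$
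for every $C^2$ function which is periodic with respect to a lattice.

Apply this to $\lambda r(S^{1/2}x)$, where $\lambda>0$, $S\in P$ and $\det S=1$. With $Y=\int_A(\frac12\operatorname{tr}SH)^2$ the result is
$$3\lambda^{2/3}L_\kappa(r)-\lambda^2Y\le2\gamma_\kappa^{3/2}.$$
If $Y>0$, the supremum of the left side over $\lambda$ is $2L_\kappa^{3/2}Y^{-1/2}$. If $Y=0$, letting $\lambda\to\infty$ shows $L_\kappa=0$. In both cases $L_\kappa\le\gamma_\kappa Y^{1/3}$. The infimum over $S$ gives a).

b) A *splitting* replaces an atom of a measure on symmetric matrices by two atoms with the same total mass and barycentre, whose difference has rank one. Let $\nu$ arise from the unit mass at $0$ by finitely many splittings. By Corollary 7 of Boros et al. (2013), there are $u_j\in C_c^\infty$ on the unit disc such that the mean of $\Phi(D^2u_j)$ over the disc tends to $\int\Phi\,d\nu$ for every continuous $\Phi$.

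These functions are turned into images as follows. Almost exhaust the left half of $A$ by finitely many disjoint discs, and translate the discs to the right half. In a left disc with centre $c$ and radius $\varrho$, place $\varrho^2u_j((x-c)/\varrho)$. In its translate place the same function after a quarter turn $R$.

For $S\in P$ with $\det S=1$ one has $S+RSR^t=(\operatorname{tr}S)I$ and $\operatorname{tr}S\ge2$. Therefore
$$(\operatorname{tr}SH)^2+(\operatorname{tr}RSR^tH)^2\ge2(\operatorname{tr}H)^2,$$
so $S=I$ is optimal in the definition of $G$. This yields smooth images $r_j$, vanishing near the boundary, with
$$L_\kappa(r_j)\to\int D_\kappa\,d\nu,\qquad G(r_j)^3\to\int\big(\tfrac12\operatorname{tr}H\big)^2d\nu. \tag{6}$$

It remains to choose $\nu$. Write $[u,v]$ for $\operatorname{diag}(u,v)$. First split the mass at $0$, one entry at a time, into four equal atoms $[\pm\alpha,\pm\alpha]$. The mean of $W$ is then $2\gamma_\kappa^{3/2}$. The atoms $\pm[\alpha,\alpha]$ are kept.

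Let $\delta=(\beta-\alpha)/N$ and $t_i=\alpha+i\delta$. For $i=0,\dots,N-1$ perform the splittings
$$[t_i,-t_i]\ \longrightarrow\ [t_i,\,p(t_i)]\ \text{ and }\ [t_i,-t_{i+1}],$$
$$[t_i,-t_{i+1}]\ \longrightarrow\ [-p(t_{i+1}),-t_{i+1}]\ \text{ and }\ [t_{i+1},-t_{i+1}].$$
Do the same with all signs reversed.

Along the second splitting $a=t_{i+1}$ is constant, so $W$ is affine and its mean does not change. Along the first, $W([t_i,v])=V(t_i)+(t_i+v)m(t_i)$ for $|v|\le t_i$. At the endpoint $v=-t_{i+1}$ the value of $W$ is
$$V(t_{i+1})+\delta m(t_{i+1})=V(t_i)-\delta m(t_i)+O(\delta^2).$$
This agrees with the affine continuation up to $O(\delta^2)$. The total change in the mean of $W$ is therefore $O(\delta)$.

At all atoms of the final measure $\nu$, Lemma 2.5 c) gives $F=W$. By (6),
$$3L_\kappa(r_j)-G(r_j)^3\to\int F\,d\nu=2\gamma_\kappa^{3/2}+O(\delta).$$
The inequality of means gives $3L_\kappa-G^3\le2(L_\kappa/G)^{3/2}$. Letting $\delta\to0$ proves b).

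c) Applied to the four equal atoms $[\pm1,\pm1]$, (6) and a) give $\gamma_\kappa\ge2^{-2/3}(1+\kappa)$. Thus $\gamma_{2/3}>1.04$.

For $\kappa=0$ the initial condition is $y(\frac15)=\frac35$. The function $\bar y=\frac35+\frac5{11}\log(5q)$ is a subsolution of (1) provided that
$$\bar y\,(18-22q)\le15(1-q).$$
This is clear for $q\ge\frac9{11}$. For smaller $q$, the tangent at $q=\frac12$ gives $\bar y\le0.57+0.91q$. The condition then follows from $20.02q^2-18.84q+4.74>0$, which holds since the discriminant is negative. Hence $y(1)\ge\bar y(1)>1.331=1.1^3$. ■

### 2.4 Number of Bandwidth Parameters

The guaranteed gain depends on the third parameter. Let $r(x)=g(x_1+x_2)$ with a nonconstant periodic $g$, and restrict both the local and the global matrices to be diagonal, or both to be scalar. The ratio of the optimal errors is then
$$\int_0^1|g''|^{2/3}\Big/\Big(\int_0^1|g''|^2\Big)^{1/3}.$$
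It tends to $1$ when $g''$ approaches a square wave with values $\pm1$. The same functions $g$ show that no gain is guaranteed in one dimension.

Some condition at the frame is also needed, since the ratio is $1$ for the nonperiodic image $|x|^2$.

The nearly extremal images of Theorem 2.3 are textures on many scales, and simple images can gain much more. For $r=\sin2\pi x_1+\sin2\pi x_2$ the ratio $L_0/G$ is about $0.54$.

## 3 Local Plug-in Bandwidth Selection

Theorem 2.3 shows that saddle points decide whether local smoothing is certain to pay. The closed formula removes the leading bias there, but its ellipses are too small. The following selector minimizes the estimated $AMSE$ instead. The variance $\sigma^2$ is assumed to be known.

Let $P_n$ be the set of matrices in $P$ whose eigenvalues lie between $n^{-1/6}/\log n$ and $n^{-1/6}\log n$. Let $\tilde K$ be a smooth function with integral one, supported in the annulus $\frac12\le|v|\le1$.

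**Step 1** Compute the Gasser-Müller estimator with kernel $\tilde K$ and matrix $n^{-1/12}I$. Let $\hat H(x)$ be its Hessian.

**Step 2** Let $\hat B(x)$ minimize
$$\widehat{AMSE}(x;B)=\frac{\mu^2}4\big(\operatorname{tr}B^2\hat H(x)\big)^2+\frac{M\sigma^2}{n\det B}\qquad\text{over }B\in P_n .$$

**Step 3** Estimate $r(x)$ by $\hat r(x;\hat B(x))$.

In the variable $B^2$, Step 2 is a strictly convex problem on a compact convex set. So $\hat B(x)$ is unique and depends continuously on $\hat H(x)$. The hole in $\tilde K$ ensures that, for large $n$, Steps 1 and 3 use different pixels at each point $x$.

## 4 Asymptotic Properties of the Selector

The comparison is now transferred to exact risks. A ridge function is a function of a single linear coordinate.

**Theorem 4.1** *Under the assumptions of Section 2.1, let $r$ be three times continuously differentiable and not a ridge function. Then $G(r)>0$, and the following statements hold.*

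*a) The selector of Section 3 satisfies*
$$\lim_{n\to\infty}\frac{\mathbb E\int_A\big(\hat r(x;\hat B(x))-r(x)\big)^2dx}{\inf_{B\in P}MISE(B)}=\frac{L_0(r)}{G(r)}\le\gamma_0 .$$
*The supremum of this limit over such images is $\gamma_0$.*

*b) If $\hat B(x)$ is replaced by nonrandom measurable matrices $B_n(x)$ which tend to $0$ for every $x$, the lower limit of the ratio is at least $L_0(r)/G(r)$.*

**Proof:** First a uniform expansion is derived. It is then applied to the denominator and to the numerator.

Since $K\ge0$ and $r$ is Lipschitz continuous,
$$\mathbb E\hat r(x;B)=K_B*r(x)+O(n^{-1/2})=r(x)+\frac\mu2\operatorname{tr}B^2H(x)+O\big(\|B\|^3+n^{-1/2}\big), \tag{7}$$
uniformly in $x$ and $B\in P$.

For $B\in P_n$ and large $n$, the variance is $\sigma^2n^{-1}\|\Pi K_B(x-\cdot)\|_2^2$, where $\Pi$ is the orthogonal projection which averages over pixels. The function $K_B$ has squared norm $M/\det B$ and Lipschitz constant $O(\|B^{-1}\|/\det B)$. The pixels meeting its support have total area $O(\det B)$. So the variance is
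$$\frac{M\sigma^2}{n\det B}\big(1+O(n^{-1}\|B^{-1}\|^2)\big).$$
Together with (7), this gives
$$MSE(x;B)=AMSE(x;B)+o(n^{-2/3})\qquad\text{uniformly in }x\text{ and }B\in P_n. \tag{8}$$

The weights of $\hat r(x;B)$ sum to one. If $B$ has eigenvalues $b_1,b_2$, at most $C(1+\sqrt n\,b_1)(1+\sqrt n\,b_2)$ of the weights are nonzero. The variance is at least $\sigma^2$ divided by this number. Hence, for any sequence $B_n$,
$$\|B_n\|=O(n^{-1/6})\ \text{ and variance }O(n^{-2/3})\quad\Longrightarrow\quad B_n\in P_n\text{ for large }n. \tag{9}$$
Here the variance may be taken at a point or integrated over $A$.

*The denominator.* As $r$ is not a ridge function, it has nonzero Fourier coefficients at two linearly independent frequencies $k_1,k_2$. Parseval's formula gives $\int_A(\operatorname{tr}SH)^2\ge c\|S\|^2$ for $S\in P$. So $G(r)$ is positive and its infimum is attained. By (8),
$$\inf_B MISE(B)\le c_nG(r)+o(n^{-2/3}).$$

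Conversely, suppose that $MISE(B_n)=O(n^{-2/3})$. The characteristic function of $K$ satisfies $1-\hat K(\xi)\ge c\min(1,|\xi|^2)$. By the first equation in (7) and Parseval's formula,
$$1-\hat K(2\pi B_nk_i)=O(n^{-1/3}),\qquad i=1,2 .$$
Thus $\|B_n\|=O(n^{-1/6})$. Now (9), (8) and Proposition 2.1 give
$$\inf_{B\in P}MISE(B)=c_nG(r)+o(n^{-2/3}). \tag{10}$$

*The numerator.* With $h=n^{-1/12}$, the entries of $\hat H(x)$ have bias $O(h+h^{-2}n^{-1/2})$ and variance $O(n^{-1}h^{-6})$. So $\mathbb E\|\hat H-H\|^2=O(n^{-1/6})$ uniformly in $x$. Therefore
$$\mathbb E\sup_{B\in P_n}\big|\widehat{AMSE}-AMSE\big|\le Cn^{-2/3}(\log n)^4\,\mathbb E\big(\|\hat H-H\|+\|\hat H-H\|^2\big)=o(n^{-2/3}).$$

For large $n$, no pixel meets both the annulus used in Step 1 and the disc of radius $n^{-1/6}\log n$ about $x$. Then $\hat B(x)$ is independent of the family $\hat r(x;B)$, $B\in P_n$. Conditioning on $\hat B(x)$ and using (8) yields
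$$\mathbb E\big(\hat r(x;\hat B(x))-r(x)\big)^2=\min_{B\in P_n}AMSE(x;B)+o(n^{-2/3})$$
uniformly in $x$.

The sets $n^{1/6}P_n$ increase to $P$. Hence the minimum divided by $c_n$ is uniformly bounded and decreases to $(\det H(x))_+^{1/3}$. By dominated convergence the numerator is $c_nL_0(r)+o(n^{-2/3})$. Together with (10) and Theorem 2.3 this proves a). The images in Theorem 2.3 b) are admissible here, since a nonzero image vanishing near the frame is not a ridge function.

For b), fix $x$ with $\det H(x)>0$, so that $|\operatorname{tr}B^2H(x)|\ge c\|B\|^2$. Along any subsequence with $MSE(x;B_n(x))=O(n^{-2/3})$, equation (7) and $B_n(x)\to0$ force $\|B_n(x)\|=O(n^{-1/6})$. By (9) and (8),
$$\liminf_n\ c_n^{-1}MSE(x;B_n(x))\ge(\det H(x))^{1/3}.$$
Fatou's lemma and (10) complete the proof. ■

The limit in Theorem 4.1 is taken for a fixed image. The bound $\gamma_0$ is the same for all admissible images, but no uniformity of the convergence is claimed.
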